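# THE SAMPLE COMPLEXITY OF LEARNING STATE-INVARIANT OBSERVATION FUNCTIONS IN POMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An observation function of a *partially observable Markov decision process* (POMDP) is *state-invariant* if all states that admit an observation emit it with one common probability. Such functions can be identified from observations alone. We determine how much data this takes. The relevant quantity is the *exposure* of an observation: the hidden number of visits to states that admit it. With $k$ possible observations, exposure $\Theta((k+\ln(1/\delta))/\varepsilon^2)$ is sufficient and, in the worst case, necessary for accuracy $\varepsilon$ and confidence $1-\delta$. A convex program attains the upper bound in polynomial time, under every history-dependent policy and even from a single trace. The lower bound holds for all estimators, already for one entry of the observation function. Up to a factor $\ln k$, it also holds when the hidden states are independent.

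## 1 INTRODUCTION

An agent in a POMDP receives observations emitted by a hidden state. To plan, it needs the emission probabilities, which in general cannot be recovered from recorded observations. Anonymous (2026) proposes *state-invariance* (SI) as a condition that makes recovery possible.

The main result of that paper (Theorem 4.8) states that the global minimizers of a nonconvex program are probably approximately correct (PAC). It uses $N$ independent traces of length $L$ from a Markovian policy that reaches every state. The number of traces given in its proof has order

$$\frac{k^3\ln(kL/\delta)}{\mu^2\varepsilon^2}.\tag{1}$$

Here $k$ is the number of possible observations, and at some time step each of them is admitted with probability at least $\mu$. History-dependent policies are treated through a program of exponential size, and no lower bound is given.

**Example 1.** A warehouse robot's scanner reports a glare error with the same unknown probability in every aisle with metal shelves. A log contains fifty such errors. If the robot's route were known, we would divide fifty by the number of visits to these aisles, and $O(\ln(1/\delta)/\varepsilon^2)$ visits would suffice. The route is hidden, however, and the robot may have changed it in response to earlier errors. We ask how many visits are needed then.

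**Contributions.** We determine the worst-case exposure needed for SI identification, up to absolute constants.

- *Identification.* Exposure $6(4k+\ln(1/\delta))/\varepsilon^2$ suffices for a polynomial-time estimator (Theorem 4.3). No Markov property, mixing, reachability or independence between traces is needed. In the earlier setting, (1) improves to $O((k+\ln(1/\delta))/(\mu\varepsilon^2))$.
- *Optimality.* No estimator improves this exposure bound by more than a constant factor (Theorem 5.2 and Corollary 5.3). Hiding the states therefore raises the cost of learning a single probability by a factor of order $k$.
- *Extensions.* We handle real-valued admittance (Section 3) and approximate invariance (Section 6), both proposed as future work by Anonymous (2026). We also give a bound in terms of the number of states.

## 2 RELATED WORK

**Missing data.** If each observation is viewed as a labeled set of admitting states, SI is coarsening at random (Heitjan & Rubin, 1991). Identification and likelihood maximization in this model go back to Gill et al. (1997); see also Jaeger (2005). Our estimator is thus classical, and our contribution is its sharp finite-sample analysis. Recent rates under general missingness at random concern the distribution of the underlying data, with independent samples (Chérief-Abdellatif & Näf, 2026; Zou et al., 2026).

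**POMDP learning.** Wendland et al. (2026) prove PAC guarantees for special missingness functions, such as those driven by features that are always observed. Zhang et al. (2026) recover both transition and observation functions, up to relabeling, from one trace. They do not assume SI, but require ergodicity, restricted policies, and singular-value bounds. Our bound depends on no condition number.

**Adaptive data and covers.** In adaptive linear regression, the standard confidence bounds grow with the dimension and with the logarithm of the sample size (Abbasi-Yadkori et al., 2011). Dimension dependence can be unavoidable even for one coordinate (Lin et al., 2023). We avoid logarithmic losses through a covering lemma inspired by the *ratio covers* of Compton et al. (2026), which sharpen the approximate Pareto sets of Papadimitriou & Yannakakis (2000). Their covers dominate each point of a compact convex set from above. We need domination from below, which fails for general convex sets.

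**Lower bounds.** For independent states we use moment matching (Lepski et al., 1999; Wu & Yang, 2016). The closest application is that of Zeng et al. (2024) to treatment effects with many categories. Our construction transfers the difficulty of many rare observations to one common observation. It uses exponentially ill-conditioned zero-one constraints, a phenomenon exhibited for coarsening by Gill & Grünwald (2008).

## 3 PARTIALLY OBSERVABLE MARKOV DECISION PROCESSES (POMDPS)

A POMDP $(S,A,T,Z,O,b_{\rm init})$ has finite state, action and observation spaces, transition probabilities $T(s'\mid s,a)$, emission probabilities $O(z\mid s)$, and an initial distribution. We write $k=|Z|$.

We concatenate all traces into one sequence $(s_i,z_i)_{i\ge1}$, of which only the $z_i$ are seen. A dataset of $N$ traces of length $L$ has $n=NL$ entries. Our upper bounds use only the identity

$$\mathbb P(z_i=z\mid s_1,z_1,\dots,s_{i-1},z_{i-1},s_i)=O(z\mid s_i).\tag{2}$$

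It holds under every policy, including policies that change between traces in response to earlier data.

**Definition 3.1 (Admittance).** An *admittance matrix* is a matrix $G\in[0,1]^{Z\times S}$ whose rows each have maximum $1$. The function $O$ is *$G$-invariant* if $O(z\mid s)=G_{zs}q_z$ for a vector $q$ in
$$Q:=\{x\in\mathbb R_{\ge0}^Z: G^\top x=\mathbf 1\}\subseteq[0,1]^Z.$$

SI with respect to a relation $\preceq$ is the case $G_{zs}=\mathbf 1_{z\preceq s}$, after discarding observations that no state admits.

**Assumption 1.** The matrix $G$ is known and $O$ is $G$-invariant.

An estimate $\hat q$ gives $\hat O(z\mid s)=G_{zs}\hat q_z$. Its largest error at $z$, over all states, is $|\hat q_z-q_z|$.

## 4 IDENTIFICATION UNDER ARBITRARY POLICIES

Section 4.1 states the problem, Section 4.2 gives the estimator, and Section 4.3 establishes its guarantee.

### 4.1 Problem statement

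Let $n_z$ count the occurrences of $z$ among the first $n$ entries. The *exposure* of $z$ is
$$V_z=V_z(n):=\sum_{i\le n}G_{zs_i}.$$
The learner sees $n_z$ but not $V_z$.

> **Sample complexity of PAC identification.** Determine the infimum $V^*(k,\varepsilon,\delta)$ of all $V$ with the following property. Every relation $\preceq$ with at most $k$ observations has an estimator such that, for all SI POMDPs with this relation, all policies, and all $N,L$,
> $$\mathbb P\big(\exists z:\ V_z\ge V\text{ and }|\hat q_z-q_z|>\varepsilon\big)\le\delta.$$

### 4.2 A convex program for identification

**Optimization Problem 1 (Pooled likelihood).**
$$\max_{x\in Q}\ \mathcal L_n(x),\qquad \mathcal L_n(x):=\prod_{i\le n}x_{z_i}.$$

We call $\hat q\in Q$ a *solution* if its objective value is at least half the maximum. The logarithm of the objective is concave. The program has $k$ variables and $|S|$ equality constraints, whatever the policy.

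**Complexity.** For rational $G$, a solution can be found in time polynomial in $n$ and the encoding length of $G$ (Appendix A.4).

### 4.3 Proving correctness of the program

We show that every large error is detected by one of exponentially many tests fixed in advance. The tests come from a geometric lemma. Write $b\sqsubseteq x$ if each coordinate $b_w$ lies between $0$ and $x_w$, endpoints included. Proofs are in Appendix A.

**Lemma 4.1 (Covering from below).** *Every affine subspace $H\subseteq\mathbb R^k$ has a subset $\mathcal B$ of at most $20^k$ points such that, for each $x\in H$, some $b\in\mathcal B$ satisfies $b\sqsubseteq4x$.*

The size does not depend on the coefficients defining $H$. Convexity alone would not suffice, since $\{x>0:x_1x_2\ge1\}$ has no finite cover of this kind.

**Lemma 4.2 (Finitely many tests).** *Fix $z\in Z$, $\varepsilon>0$ and $\eta\in\{-\varepsilon,\varepsilon\}$. Put*
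$$\beta:=\frac{3\varepsilon^2}{16\min\{1,q_z+\varepsilon\}}.$$
*There is a family of at most $20^k$ functions $g:Z\to[0,\infty)$, independent of the data, such that:*

1. *Every member satisfies $\sum_wO(w\mid s)g(w)\le1-\beta G_{zs}$ for all $s$.*
2. *If $\mathcal L_n(q)>0$ and some solution has $(\hat q_z-q_z)/\eta\ge1$, then some member satisfies $\prod_{i\le n}g(z_i)\ge1/2$.*

**Theorem 4.3 (PAC identification).** *Under Assumption 1 and (2), for every $z\in Z$ and $\varepsilon,V>0$,*
$$\mathbb P\big(\exists n,\ \exists\text{ solution }\hat q:\ V_z(n)\ge V,\ |\hat q_z-q_z|\ge\varepsilon\big)\le4\cdot20^k\exp\!\left(-\frac{3\varepsilon^2V}{16\min\{1,q_z+\varepsilon\}}\right).$$
*In particular, with probability at least $1-\delta$, every solution at every time $n$ satisfies $|\hat q_z-q_z|<\varepsilon$ for all $z$ with*
$$V_z(n)\ \ge\ V_0:=\frac{6\,(4k+\ln(1/\delta))}{\varepsilon^2}.$$

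The guarantee for $z$ involves only the exposure of $z$, so unexplored parts of the model do no harm. To compare with (1), let $\mu_z^{(t)}:=\mathbb E\,G_{zs^{(t)}}$, where $s^{(t)}$ is the state at step $t$ of a trace. Under SI, this is $\mathbb P(z\preceq s^{(t)})$.

**Corollary 4.4 (Independent traces).** *Let the traces be i.i.d. and let $\varepsilon,\delta\le1/2$. With probability at least $1-\delta$, all entries of $\hat O$ are $\varepsilon$-accurate in either of the following cases, where $C$ is an absolute constant.*

1. *Each $z$ has $\max_t\mu_z^{(t)}\ge\mu$, and $N\ge C\,\dfrac{k+\ln(1/\delta)}{\mu\varepsilon^2}$.*
2. *Each $z$ has $L^{-1}\sum_t\mu_z^{(t)}\ge\mu$, and $N\ge C\left(\dfrac{k+\ln(1/\delta)}{L\mu\varepsilon^2}+\dfrac{\ln(k/\delta)}{\mu}\right)$.*

## 5 OPTIMALITY OF THE GUARANTEE

All models in this section are SI in the original zero-one sense. Proofs are in Appendix B.

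### 5.1 Encoding many rare observations in one probability

Fix an even $m\ge2$ and an integer $J\ge1$. The observations are $\mathsf a_i,\mathsf a_i'$ for $0\le i\le m$, then $\mathsf e_j,\mathsf f_j,\mathsf h_j$ for $1\le j\le J$, and finally $\bot$. We name each state by the set of observations it admits.

- Level $i\in\{1,\dots,m\}$ has the two *chain states* $\{\mathsf a_{i-1},\mathsf a_{i-1}',\mathsf a_i\}$ and $\{\mathsf a_{i-1},\mathsf a_{i-1}',\mathsf a_i'\}$.
- Cell $j$ has the two *cell states* $\{\mathsf a_0,\mathsf a_0',\mathsf h_j,\mathsf e_j\}$ and $\{\mathsf a_1,\mathsf a_1',\mathsf h_j,\mathsf f_j\}$.
- The *idle state* is $\{\bot\}$.

The target is $z^*:=\mathsf a_m$. The cells influence a small perturbation at the bottom of the chain, and each level doubles its size.

Given state weights $p$, define the *intensities* $\lambda_z:=q_z\sum_{s:\,z\preceq s}p_s$. The total intensity equals the total weight $\Lambda$, and a state drawn from $p/\Lambda$ emits $z$ with probability $\lambda_z/\Lambda$. For $X\in[1,\infty)^J$, put
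$$F(X):=\frac1J\sum_{j=1}^J\frac1{1+X_j}.$$

**Lemma 5.1 (Encoding).** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $0<\sigma\le\gamma$, $M=2^m$ and $W=\sigma M$. To each $X\in[1,\gamma M-1]^J$ one can assign $q(X)\in Q$ and positive weights on the non-idle states such that:*

1. *$\lambda_{\mathsf e_j}=\sigma^2X_j/(\gamma J)$ and $\lambda_{\mathsf f_j}=\sigma^2/(\gamma J)$. The remaining intensities do not depend on $X$.*
2. *If $F(X')\ge F(X)+1/24$, then $q_{z^*}(X')\ge q_{z^*}(X)+\sigma/1728$.*
3. *Chain states have weight at least $1$. The states of cell $j$ have weight at least $W/(2J(1+X_j))$. The total weight is $O(m+W)$.*

### 5.2 Lower bounds

Since $F$ is nonlinear, it cannot be learned from one rare emission per pair of cells. A policy that leaves each pair after its first such emission therefore hides $q_{z^*}$.

**Theorem 5.2 (Lower bounds).** *There are absolute constants $c>0$ and $k_0$ such that the following holds for $k\ge k_0$, $0<\varepsilon\le c$ and $0<\mu\le c/k^2$. Each part concerns a family of SI POMDPs with a common known relation and $|S|,|Z|\le k$. Let $Z^*=Z$ if $\varepsilon\ge2^{-k/8}$, and $Z^*=\{z^*\}$ otherwise.*

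*(a) One trace. There are a family, a known deterministic policy, and a trace length $n\ge ck/(\mu\varepsilon^2)$ such that every estimator satisfies, on some member,*
$$\mathbb P\big(V_z\ge\mu n\text{ for all }z\in Z^*,\ \text{and }|\hat q_{z^*}-q_{z^*}|>\varepsilon\big)>1/3.$$

*(b) Independent states. There is a family with i.i.d. states and $\mu_z^{(t)}\ge\mu$ for all $z\in Z^*$ and all $t$, with the following property. Whenever*
$$NL\le\frac{ck}{\mu\varepsilon^2\ln k},$$
*every estimator has $\mathbb P(|\hat q_{z^*}-q_{z^*}|>\varepsilon)>1/3$ on some member.*

Thus, unless $\varepsilon$ is exponentially small, the difficulty persists when every observation is well exposed.

**Corollary 5.3 (Sample complexity).** *For all $k\ge2$, $0<\varepsilon\le c$ and $0<\delta\le1/3$,*
$$V^*(k,\varepsilon,\delta)=\Theta\!\left(\frac{k+\ln(1/\delta)}{\varepsilon^2}\right).$$

**Remark 5.4.** The policy in (a) only keeps a counter. Storing the counter in the state, with actions "stay" and "advance", makes the policy memoryless. The resulting model has at most $k^2\le n$ states, all reachable. The lower bound therefore also holds under the assumptions of Anonymous (2026).

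## 6 ALTERNATIVE SETTINGS

Proofs for this section are in Appendix C.

**Approximate invariance.** Optimization Problem 1 tolerates violations of Assumption 1.

**Proposition 6.1.** *Suppose (2) holds with $O'$ in place of $O$, where $O$ is $G$-invariant with parameter $q$ and $\chi^2(O'(\cdot\mid s)\,\|\,O(\cdot\mid s))\le\zeta^2$ for all $s$. Fix $n$. With probability at least $1-\delta$, every solution satisfies $|\hat q_z-q_z|<\varepsilon$ for all $z$ with $V_z\ge2V_0+6n\zeta^2/\varepsilon^2$.*

When $V_z\ge\mu n$, the additional error is thus $O(\zeta/\sqrt\mu)$.

**Few states.** If $d:=|S|$ is much smaller than $k$, we fit the state counts instead. Let $\hat v$ maximize $\sum_{z:n_z>0}n_z\ln(Gv)_z$ over $v\ge0$ with $\sum_sv_s=n$. Set $\tilde q_z=n_z/(G\hat v)_z$, and $\tilde q_z=0$ if $n_z=0$.

**Proposition 6.2.** *Fix $n$ and let $K=d\ln(e+n/d)+\ln(k/\delta)$. Under Assumption 1 and (2), with probability at least $1-\delta$, all $z$ with $V_z>0$ satisfy $|\tilde q_z-q_z|=O(\sqrt{K/V_z})$.*

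Together with Theorems 4.3 and 5.2, this shows that the relevant dimension is $\min\{|S|,|Z|\}$, up to logarithmic factors.

## 7 CONCLUSIONS AND FUTURE WORK

Pooled maximum likelihood identifies SI observation functions with optimal worst-case exposure, in polynomial time and under arbitrary policies.

**Limitations and future work.** The lower bound that matches up to constants uses one long trace. For independent states, a factor $\ln k$ separates our bounds. Expressed as dataset sizes, the lower bounds cover the range $\mu\le c/k^2$. We do not know whether the logarithms in Proposition 6.2 are necessary. Particular relations can be much easier than the worst case, and characterizing them remains open.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Learning the observation function in POMDPs: Identifiability through state invariance. Submission to ICLR 2027, 2026.

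B.-E. Chérief-Abdellatif and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach. arXiv:2603.23449, 2026.

S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

R. D. Gill and P. D. Grünwald. An algorithmic and a geometric characterization of coarsening at random. *Ann. Statist.*, 36, 2008.

R. D. Gill, M. J. van der Laan, and J. M. Robins. Coarsening at random: Characterizations, conjectures, counter-examples. *Proc. First Seattle Symposium in Biostatistics*, 1997.

D. F. Heitjan and D. B. Rubin. Ignorability and coarse data. *Ann. Statist.*, 19, 1991.

M. Jaeger. Ignorability for categorical data. *Ann. Statist.*, 33, 2005.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

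L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532, 2023.

C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

J. Wendland et al. Missingness-MDPs: Bridging the theory of missing data and POMDPs. arXiv:2605.12262, 2026.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62, 2016.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

J. Zhang, S. Amin, J. Zhang, and P. Jaillet. From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575, 2026.

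Y. Zou, H. Hu, G. Kremling, and J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.

## A PROOFS FROM SECTION 4

### A.1 Proof of Lemma 4.1

If $0\in H$, take $\mathcal B=\{0\}$. Assume $0\notin H$.

**Construction.** For $I\subseteq\{1,\dots,k\}$ and $\tau\in\{\pm1\}^I$, let
$$H_{I,\tau}:=\{b\in H:\ b_w=0\text{ for }w\notin I,\ \tau_wb_w\ge0\text{ for }w\in I\}.$$
Consider the pairs $(I,\tau)$ for which this set is bounded and contains a point with support $I$. For such a pair, $\prod_{w\in I}|b_w|$ has a unique maximizer $y^\circ$ on $H_{I,\tau}$, its analytic center.

For each $j\in\mathbb Z^I$ with $\|j\|_1\le3k/2$, put into $\mathcal B$ one point of
$$\{b\in H_{I,\tau}:\ |b_w|\le2^{j_w}|y^\circ_w|\text{ for all }w\in I\},\tag{3}$$
if this set is nonempty. The number of triples $(I,\tau,j)$ used is at most
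$$2^{3k/2}\sum_{I,\tau}\sum_{j\in\mathbb Z^I}2^{-\|j\|_1}\le2^{3k/2}(1+2\cdot3)^k<20^k.$$

**Covering property.** Fix $x\in H$. After reflecting coordinates, assume $x\ge0$. Let $y$ maximize $\prod_{w:x_w>0}(2x_w-y_w)$ over the compact set $\{y\in H:0\le y\le2x\}$. Since $x$ is feasible, all factors at $y$ are positive.

Put $\alpha_w=1/(2x_w-y_w)$ on the support of $x$. Optimality in the direction of $x$ gives $\sum\alpha_w(x_w-y_w)\ge0$. Hence
$$\sum\alpha_wy_w\le\sum\alpha_w(2x_w-y_w)\le k.$$

Let $I$ be the support of $y$, with all signs $\tau_w$ positive. For $b\in H_{I,\tau}$ and small $t>0$, both points $y\pm t(b-y)$ are feasible. Therefore
$$\sum_{w\in I}\alpha_wb_w=\sum_{w\in I}\alpha_wy_w\le k.$$
In particular, $H_{I,\tau}$ is bounded and its center $y^\circ$ is defined. We obtain
$$\sum_{w\in I}\frac{y^\circ_w}{x_w}\le2k,\qquad\sum_{w\in I}\frac{y_w}{y^\circ_w}\le k.\tag{4}$$
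The first inequality takes $b=y^\circ$ and uses $\alpha_w\ge1/(2x_w)$. The second is optimality of $y^\circ$ in the direction of $y$.

For $w\in I$ we have $0<y_w<2x_w$. So $[y_w,4x_w]$ contains a number $2^{j_w}y^\circ_w$ with $j_w\in\mathbb Z$. Choose $|j_w|$ minimal.

- If $j_w>0$, then $2^{j_w-1}y^\circ_w<y_w$, so $j_w\le2^{j_w-1}<y_w/y^\circ_w$.
- If $j_w<0$, then $2^{j_w+1}y^\circ_w>4x_w$, so $|j_w|\le2^{|j_w|-1}<y^\circ_w/(4x_w)$.

By (4), $\|j\|_1\le3k/2$. The set (3) contains $y$, so it has a representative in $\mathcal B$. All its points satisfy $0\le b\le4x$. ∎

### A.2 Proof of Lemma 4.2

Let $r=q_z+\eta$ and $H=\{x:G^\top x=0,\ x_z=\eta\}$. If $r\notin[0,1]$ or $H$ is empty, the premise of item 2 never holds, and the empty family works.

Otherwise apply Lemma 4.1 to $H$. For each $u\in\frac14\mathcal B$ with $q+u\ge0$, define
$$g(z)=\frac{r}{r-u_z},\qquad g(w)=1+\frac{u_w}{q_w}\quad(w\ne z,\ q_w>0),$$
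and $g(w)=1$ elsewhere. Here $u_z=\eta/4$, so
$$0<r-u_z=q_z+3\eta/4\le\min\{1,q_z+\varepsilon\}.$$

*Item 1.* For $w\ne z$ we have $q_wg(w)\le q_w+u_w$. At $z$,
$$q_zg(z)=q_z+u_z-\frac{u_z(r-u_z-q_z)}{r-u_z}\le q_z+u_z-\beta.$$
Multiply by $G_{ws}$, sum over $w$, and use $G^\top(q+u)=\mathbf 1$.

*Item 2.* The vector $x=\frac{\eta}{\hat q_z-q_z}(\hat q-q)$ lies in $H$ and satisfies $x\sqsubseteq\hat q-q$. Thus some $u\in\frac14\mathcal B$ has $u\sqsubseteq\hat q-q$. Both $q+u$ and $\hat q-u$ lie coordinatewise between $q$ and $\hat q$, so both belong to $Q$. Let $g$ be the test built from $u$. We have
$$(q_w+u_w)(\hat q_w-u_w)-q_w\hat q_w=u_w(\hat q_w-q_w-u_w)\ge0,$$
$$r(\hat q_z-u_z)-(r-u_z)\hat q_z=u_z(\hat q_z-r)\ge0.$$
Hence $\hat q_w\le g(w)(\hat q_w-u_w)$ whenever $q_w>0$, which covers all observed $w$. Multiplying over the data gives
$$0<\mathcal L_n(\hat q)\le\mathcal L_n(\hat q-u)\prod_ig(z_i)\le2\mathcal L_n(\hat q)\prod_ig(z_i).\qquad∎$$

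### A.3 Proofs of Theorem 4.3 and Corollary 4.4

For each test $g$, consider
$$Y_n=e^{\beta V_z(n)}\prod_{i\le n}g(z_i).$$
By (2), item 1 of Lemma 4.2, and $(1-t)e^t\le1$, this is a nonnegative supermartingale with $Y_0=1$. Ville's (1939) inequality gives $\mathbb P(\sup_nY_n\ge y)\le1/y$.

Almost surely, $\mathcal L_n(q)>0$ for all $n$. On the event in the theorem, item 2 therefore provides a sign $\eta$ and a test with $\sup_nY_n\ge e^{\beta V}/2$. A union bound over at most $2\cdot20^k$ tests proves the first claim. The second follows from a union bound over $z$, since $\beta\ge3\varepsilon^2/16$ and $\ln(4k\cdot20^k)\le4.5k$. ∎

For the corollary, Chernoff's bound states that a sum of $N$ independent $[0,1]$-valued variables, each of mean at least $\mu$, is below $\mu N/2$ with probability at most $e^{-\mu N/8}$. In case 1, apply it to $G_{zs^{(t)}}$ at the best $t$ for $z$. In case 2, apply it to the average over $t$.

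With probability at least $1-\delta/2$, all exposures are then at least $\mu N/2$ or $\mu NL/2$, respectively. Now use Theorem 4.3 with $\delta/2$. ∎

### A.4 Runtime

For each observed $z$, compute $\bar q_z=\max_{x\in Q}x_z>0$ by linear programming. An exact maximizer $x^*$ satisfies $\sum_{z:n_z>0}n_zx_z/x^*_z\le n$ for all $x\in Q$. Hence $x_z^*/\bar q_z\in[1/n,1]$.

Add these constraints, and replace $\ln(x_z/\bar q_z)$ by its piecewise linear interpolant on a grid of step $n^{-2}$. The error is at most $1/(8n^2)$ per data entry, so at most $1/8$ in total. The result is a linear program of polynomial size. Its optimum is a solution, even after its coefficients in the objective are rounded to polynomial precision.

## B PROOFS FROM SECTION 5

### B.1 Proof of Lemma 5.1

All implied constants are absolute, and $\gamma$ is chosen small enough in terms of them. Put $\kappa=\sigma/(\gamma M)$. For $|\theta|\le8\sigma/M=8\gamma\kappa$, set $q_\bot=1$ and
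$$q_{\mathsf a_i}=q_{\mathsf a'_i}=\frac{1+(-2)^i\theta}{3},\qquad q_{\mathsf e_j}=t_j,\qquad q_{\mathsf f_j}=t_j+2\theta,\qquad q_{\mathsf h_j}=\frac{1-2\theta}3-t_j.$$
These values sum to $1$ in every state. We choose $t_j$ and the weights as functions of $\theta$, and then choose $\theta$.

**Cells.** Let $t_j$ solve
$$\frac{\kappa X_j}{t}+\frac{\kappa}{t+2\theta}=\frac1{1-2\theta-3t}\tag{5}$$
on the interval where all three denominators are positive. The left side decreases from $+\infty$ and the right side increases to $+\infty$. The root is therefore unique and continuous in $\theta$.

For $t=\xi\kappa(1+X_j)$ with $\xi\in[1/2,2]$, we have $\kappa\le t\le2\gamma$ and $|\theta|\le8\gamma t$. The two sides of (5) are then $(1+O(\gamma))/\xi$ and $1+O(\gamma)$. Thus $t_j=\kappa(1+X_j)(1+O(\gamma))$.

Give the states admitting $\mathsf e_j$ and $\mathsf f_j$ the respective weights
$$\frac WJ\frac{\kappa X_j}{t_j}=\frac WJ\frac{X_j}{1+X_j}(1+O(\gamma)),\qquad\frac WJ\frac{\kappa}{t_j+2\theta}=\frac WJ\frac{1+O(\gamma)}{1+X_j}.$$
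These satisfy the cell bound in item 3. Since $\kappa W=\sigma^2/\gamma$, the intensities of $\mathsf e_j$ and $\mathsf f_j$ are as claimed. By (5), $\lambda_{\mathsf h_j}=W/(3J)$.

Let $P_{\mathsf e}$ and $P_{\mathsf f}$ be the sums of these two kinds of weights. Uniformly in $\theta$,
$$P_{\mathsf e}+P_{\mathsf f}\le2W,\qquad2P_{\mathsf f}-P_{\mathsf e}=W\big(3F(X)-1+O(\gamma)\big).\tag{6}$$

**Choice of $\theta$.** Let $x_0=x_{m+1}=0$, and $x_i=1+8\cdot2^{-i}W$ for $1\le i\le m$. For $0\le i\le m$, define
$$\bar U_i=x_i+2x_{i+1},\qquad U_i=\frac{\bar U_i}{1+(-2)^i\theta},\qquad\Sigma_i=\sum_{l=i}^m4^lU_l.$$
Also put $\Sigma_{m+1}=0$ and $\bar\Sigma=\sum_{l=0}^m4^l\bar U_l$.

We have $\bar U_m\ge1$, $\bar U_l\le3+16\cdot2^{-l}W$, and $|2^l\theta|\le8\gamma$. Hence
$$M^2\le\bar\Sigma\le36M^2,\qquad\Sigma_0=\bar\Sigma(1+O(\gamma)).\tag{7}$$
At $\theta=\pm8\sigma/M$, this gives $|\theta|\Sigma_0\ge4W\ge|2P_{\mathsf f}-P_{\mathsf e}|$. By the intermediate value theorem, we can fix $\theta$ with
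$$\theta\Sigma_0=2P_{\mathsf f}-P_{\mathsf e}.\tag{8}$$

**Chain.** Put $y_i=x_i-(-2)^{-i}\theta\Sigma_i$ for $0\le i\le m+1$. Then $y_{m+1}=0$, and (8) gives $y_0=P_{\mathsf e}-2P_{\mathsf f}$. Moreover,
$$y_i+2y_{i+1}=\bar U_i-(-2)^i\theta U_i=U_i.$$

Give each level-$i$ state weight $y_i$ for $i\ge2$, and each level-1 state weight $y_1-P_{\mathsf f}$. By (6) and (8), $|y_i-x_i|\le4\cdot2^{-i}W$. All chain weights are therefore at least $1$, and their sum is $O(m+W)$. This proves item 3.

The total weight of the states admitting $\mathsf a_i$, and likewise $\mathsf a_i'$, is

- $2(y_1-P_{\mathsf f})+P_{\mathsf e}=U_0$ for $i=0$;
- $(y_1-P_{\mathsf f})+2y_2+P_{\mathsf f}=U_1$ for $i=1$;
- $y_i+2y_{i+1}=U_i$ for $i\ge2$.

The corresponding intensity is $\bar U_i/3$, which does not depend on $X$. This proves item 1.

Finally, $q_{z^*}=(1+M\theta)/3$ because $m$ is even. Equations (6)–(8) yield
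$$q_{z^*}=\tfrac13+\omega\sigma\big(3F(X)-1+O(\gamma)\big),\qquad\omega=\frac{M^2}{3\bar\Sigma}\ge\frac1{108},$$
where $\omega$ does not depend on $X$. Choose $\gamma$ so that the $O(\gamma)$ term has magnitude at most $1/32$. A gap of $1/24$ in $F$ then produces a gap of at least $\omega\sigma/16\ge\sigma/1728$. ∎

### B.2 Parameters for Theorem 5.2

Take $\sigma=4000\varepsilon$, so that the gap in Lemma 5.1 exceeds $2\varepsilon$. Let $B=\lfloor k/16\rfloor$, and use the relation with $2B$ cells. Let $m$ be the least even integer with $\sigma2^m\ge k^2$, capped at $2\lfloor k/8\rfloor$.

For large $k$ and small $c$, we have $\sigma\le\gamma$, $|S|,|Z|\le k$, $M\ge k^2$ and $W\le4k^2$. The non-idle states thus have total weight $O(k^2)$. If $\varepsilon\ge2^{-k/8}$, the cap has no effect and $W\ge k^2$. Below, $o(1)$ refers to $k\to\infty$, uniformly in $\varepsilon$ and $\mu$.

### B.3 Proof of Theorem 5.2(a)

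**Models.** Apply Lemma 5.1 with two cells to $X=(2,2)$ and $X'=(1,3)$. Since $F(X')-F(X)=3/8-1/3=1/24$, the two targets differ by more than $2\varepsilon$. The total intensities agree, so the total weights agree too. Add an idle weight that brings the total to $\Lambda=1/(20\mu)$. For small $c$, this weight is at least $1$.

Group the $2B$ cells into $B$ pairs. In the *null model*, each pair copies the probabilities and weights for $(2,2)$. In an *alternative model*, each pair copies those for $(1,3)$, in one of the two orders. There are $2^B$ alternatives. Within each model all pairs use the same $\theta$, so the observation function is SI.

Action $b\le B$ draws the next state, with probability equal to its weight divided by $\Lambda$, from the chain states, the idle state and the four states of pair $b$. Action $B+1$ leads to the idle state. The initial state is drawn as under action $1$.

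Call the observations $\mathsf e_j,\mathsf f_j$ *markers*. The policy plays one plus the number of markers seen so far. The trace thus has $B$ phases, each ending at its first marker. In every model, a step of a phase emits a marker with probability $\rho=3\sigma^2/(\gamma\Lambda)$. Set
$$n=\lceil2B/\rho\rceil\ge\frac{B\gamma}{30\mu\sigma^2}\ge\frac{ck}{\mu\varepsilon^2}.$$

**Indistinguishability.** The probability of an observation sequence is a product of factors $\lambda_z/\Lambda$, one for each step of a phase. Only the factors for the $\mathsf e_j$ differ between models. Each pair contributes at most one such factor, and that factor is linear in $X_j$. Averaging over the order of the pair replaces $X_j$ by $(1+3)/2=2$.

The uniform mixture of the alternatives therefore has exactly the observation law of the null model. The actions are functions of the observations, so they add no information. Every estimator hence errs by more than $\varepsilon$ with probability at least $1/2$ on some model. It remains to show that, in every model, the required exposures hold with probability at least $0.9$.

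**Exposure of chain and idle observations.** The total duration of the phases has mean $B/\rho$ and variance at most $B/\rho^2$. It lies in $[n/4,n]$ with probability $1-O(1/B)$.

During the phases, a given chain or idle state is drawn with a fixed probability of at least $20\mu$ per step. Extend its indicators to an infinite i.i.d. sequence. By Chernoff's bound, the first $\lfloor n/4\rfloor$ terms include at least $\mu n$ visits, except with probability $e^{-\Omega(\mu n)}=e^{-\Omega(k)}$.

So with probability $1-o(1)$, all $\mathsf a_i,\mathsf a_i'$ and $\bot$ have exposure at least $\mu n$. This settles the case $Z^*=\{z^*\}$.

**Exposure of cell observations.** Now let $W\ge k^2$, and put $R=\lceil\mu n\rceil\le2\mu n$. Each cell state has weight at least $W/16$. Extend the draws of its phase to an infinite i.i.d. sequence. By Wald's identity, the expected number of markers up to its $R$th visit is at most
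$$16\rho R\Lambda/W\le5B/W,$$
where we used $\rho n\le3B$. This also bounds the probability that the phase ends before $R$ visits.

A union bound over the $4B$ cell states gives $20B^2/W\le20/256<0.08$. All exposures are therefore at least $\mu n$ with probability at least $0.92-o(1)$. ∎

### B.4 Proof of Theorem 5.2(b)

We use two classical facts.

- *Moment duality* (Lepski et al., 1999; Wu & Yang, 2016). Let $\phi$ be continuous on a compact interval, at uniform distance $E$ from the polynomials of degree at most $D$. Then there are probability measures $\nu_0,\nu_1$ on that interval with equal moments up to order $D$ and $\int\phi\,d\nu_1-\int\phi\,d\nu_0=2E$.
- *Markov's polynomial inequality.* On an interval of length $\ell$, a polynomial $P$ of degree at most $D$ satisfies $\|P'\|_\infty\le2D^2\|P\|_\infty/\ell$.

**Priors.** Take $D=\lceil2\ln k\rceil$ and $\phi(x)=1/(1+x)$ on $[1,1+48D^2]$. A best approximant is bounded by $1$, so its derivative is bounded by $1/24$. Hence $1/6=\phi(1)-\phi(2)\le2E+1/24$, that is, $2E\ge1/8$.

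Let $J=2B$, and draw $X_1,\dots,X_J$ i.i.d. from either $\nu_0$ or $\nu_1$. Lemma 5.1 applies because $M\ge k^2$. With probability $1-o(1)$, $F(X)$ is within $1/24$ of its mean. On these events, the targets under the two priors are separated by at least $\sigma/1728>2\varepsilon$.

Give the idle state weight $1/(2\mu)$. The total weight $\Lambda(X)$ then lies in $[1/(2\mu),1/\mu]$. Draw all states i.i.d. from the normalized weights. Chain and idle states have probability at least $\mu$. If $W\ge k^2$, item 3 of Lemma 5.1 gives the same for the cell states.

**Indistinguishability.** Let $n_0=\lfloor ck/(\mu\varepsilon^2\ln k)\rfloor$. Draw a Poisson number of observations with mean $4\mu n_0\Lambda(X)\ge2n_0$. There are at least $n_0$ of them with probability $1-o(1)$. Their counts are sufficient statistics, and are independent Poisson variables with means $4\mu n_0\lambda_z$.

Only the counts of the $\mathsf e_j$ depend on $X$. Their means are a fixed multiple of $X_j$, of size $O(cD^2/\ln k)$. For small $c$, they are at most $D/20$.

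Expand the Poisson probabilities $e^{-y}y^i/i!$ in powers of $y$. All terms of degree at most $D$ have equal expectations under the two priors. The two laws of one such count therefore have $\ell_1$ distance at most
$$\sum_{r>D}\sum_{i=0}^r\frac{(D/20)^r}{i!\,(r-i)!}=\sum_{r>D}\frac{(D/10)^r}{r!}\le\sum_{r>D}(e/10)^r\le k^{-2}.$$
The two laws of the whole sample are thus within $1/k$ in total variation.

Suppose an estimator using at most $n_0$ observations were $\varepsilon$-accurate with probability at least $2/3$ on every member. Thresholding it would distinguish the priors with each error probability at most $1/3+o(1)$. This contradicts the total variation bound. ∎

### B.5 Proof of Corollary 5.3

Theorem 4.3 gives the upper bound. Theorem 5.2(a) gives $V^*\ge\mu n\ge ck/\varepsilon^2$ for $k\ge k_0$.

A single state with two observations is a coin, and exposure is the number of tosses. Distinguishing the biases $1/2\pm2\varepsilon$ with error $\delta\le1/3$ takes $\Omega(\ln(1/\delta)/\varepsilon^2)$ tosses (Tsybakov, 2009, Theorem 2.2). This supplies the confidence term and also covers $2\le k<k_0$. ∎

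## C PROOFS FROM SECTION 6

### C.1 Proof of Proposition 6.1

Finite $\chi^2$ divergence ensures $\mathcal L_n(q)>0$ almost surely. Take a test $g$ from Lemma 4.2, put $h=\sqrt g-1$, and fix a state $s$. From $g=1+2h+h^2$ and Cauchy–Schwarz,
$$\mathbb E_{O'}h\le\mathbb E_Oh+\zeta\sqrt{\mathbb E_Oh^2}\le-\tfrac12\beta G_{zs}-\tfrac12\mathbb E_Oh^2+\zeta\sqrt{\mathbb E_Oh^2}\le\tfrac12(\zeta^2-\beta G_{zs}).$$
So $e^{(\beta V_z(n)-n\zeta^2)/2}\prod_{i\le n}\sqrt{g(z_i)}$ is a nonnegative supermartingale.

As in Appendix A.3, an error at some $z$ with $V_z\ge V$ has probability at most
$$4k\cdot20^k\exp\big(n\zeta^2/2-3\varepsilon^2V/32\big).$$
For $V=2V_0+6n\zeta^2/\varepsilon^2$, this is at most $\delta$. ∎

### C.2 Proof of Proposition 6.2

Optimality of $\hat v$ toward each vertex of the simplex gives $G^\top\tilde q\le\mathbf 1$. Hence $\tilde q_z\le1$ and $\sum_z\tilde q_zV_z\le n$.

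For every fixed $g\ge0$, identity (2) and $1+t\le e^t$ show that
$$\exp\Big(-\sum_zq_zV_z(g(z)-1)\Big)\prod_{i\le n}g(z_i)\tag{9}$$
has expectation at most $1$. Let $v,w$ range over the $\binom{n+2d}{d}$ nonnegative integer vectors with sum at most $n+d$. We use two kinds of functions.

- The first is $g(z)=(Gw)_z/(Gv)_z$, taken to be $0$ where the denominator vanishes.
- The second equals $\exp(\pm\sqrt{K/(Gv)_z})$ at a single $z$ with $(Gv)_z\ge K$, and $1$ elsewhere.

By Markov's inequality and a union bound, with probability at least $1-\delta$, (9) is at most $e^{O(K)}$ for all these functions. Work on this event. Take $v$ to be the true state counts, so that $(Gv)_z=V_z$, and take $w=\lceil\hat v\rceil$.

For the first kind, $\sum_zq_zV_z(g(z)-1)\le\sum_s(w_s-v_s)\le d$. Using $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$, we get
$$\sum_z\big(\sqrt{n_z}-\sqrt{\tilde q_zV_z}\big)^2\le\sum_{z:n_z>0}n_z\ln\frac{(G\hat v)_z}{V_z}\le d+O(K)=O(K).$$

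For the second kind, $e^t\le1+t+t^2$ on $[-1,1]$ gives $|n_z-q_zV_z|=O(\sqrt{KV_z})$ whenever $V_z\ge K$. Together, these two bounds prove the claim for $V_z\ge K$. For $V_z<K$, it follows from $q_z,\tilde q_z\in[0,1]$. ∎
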